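# On node-by-node identification of input-output connected Boolean control networks under generic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Boolean control networks (BCNs) whose nodes err independently, each with a probability that depends on its own value and on those of its regulators. These probabilities are assumed generic, which excludes a null set and allows them to be arbitrarily small. Suppose that every node lies on a directed path from an input to a measured node. We prove that the law of a single input-output trajectory then determines the number of nodes, the wiring, the Boolean rules and the error probabilities, up to renaming and negating hidden nodes. Uniqueness holds among all such noisy networks with no more parameters, and among generic ones of any size in which every node has a path to a measured node. The noiseless network need not be observable or controllable. We also show that the paths from the inputs cannot be omitted in general, but can be replaced by dividing each sample into three portions. The results concern identifiability and eventual exact recovery, and give no bound on the length of the trajectory.

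## 1. Introduction

Kauffman [10] modelled a set of interacting genes by binary variables that are updated through logical rules. Such a system is a Boolean network (BN), and with external stimuli it is a Boolean control network (BCN). The semi-tensor product encodes a BCN by two structure matrices [6]. An experiment usually reaches only a few genes, so the network has to be inferred from input-output data.

Cheng and Zhao [7] identified the structure matrices from one trajectory, assuming controllability and a strong form of observability. Wang, Feng and Cheng [17] allowed many samples, each divided into portions. They showed that O1-observability is then enough, which means that any two states are separated by some input sequence. They asked how unobservable systems could be identified, and how the theory extends to switched networks.

Apart from the observability assumption, these results leave a second difficulty. They determine the system up to an arbitrary permutation of its $2^n$ states. Such a permutation does not preserve the nodes, so the identified matrices do not say which gene regulates which. For noiseless networks the information may be absent from the data altogether (Example 3.10).

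We show that generic noise removes both difficulties. Our model is the independent probabilistic Boolean network [16] with inputs, that is, a BCN switched by an unobserved random signal.

The output of such a network is a hidden Markov process. Petrie [15] and Allman, Matias and Rhodes [1] proved generic identifiability of hidden Markov models, again up to a permutation of states. Networks form a null subset of their parameter space, so those theorems do not apply. Zubia and Jansen [19] give a decision procedure for a prescribed parametric family. Graphical criteria for discrete latent variables [2, 13, 18] use several observed variables attached to the hidden ones. The criteria in [3, 9] for dynamical networks assume a known graph and excitation of all nodes. Here the graph and the number of nodes are unknown, feedback is allowed, and there may be just one input bit and one output bit.

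Our contributions are the following. All concern generic networks in which the noise at a node may depend on that node's own value.

1. If every node lies on a path from an input to a measured node, one trajectory identifies the network node by node (Theorem 3.6). The competitors may be arbitrary networks with no more parameters, or generic output-connected networks of any size. In a strongly connected network it suffices to stimulate any one node and measure any one node.

2. Under the same conditions, and given a bound on the number of nodes, the Boolean rules are almost surely recovered exactly from every sufficiently long initial part of the trajectory (Corollary 3.9).

3. If only the paths to measured nodes are assumed, one trajectory leaves finitely many candidates with no more parameters, and can leave more than one. Three portions per sample restore uniqueness among networks with no more nodes (Theorems 3.3 and 3.5, Example 3.4).

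The main proof shows that a change of coordinates between two models cannot depend on the probabilities at the stimulated nodes. These nodes can therefore be matched and then treated as inputs of the remaining network.

Some ingredients have precedents. Bruno, Yang and Pearson [4] diagonalize the product of the opening and closing rate matrices of an ion channel, and Lemma 3.1 iterates such a step along the graph, in the spirit of [5]. Algebraic independence is used in a similar way in rigidity theory [8]. The use of Kruskal's theorem in Theorem 3.5 follows [1].

Section 2 sets up the problem. Section 3 contains the results, an algorithm, examples and a comparison table. Section 4 concludes.

## 2. Preliminaries

### 2.1. Notation and algebraic form

- $\mathcal F(A)$: the complex functions on $\{0,1\}^A$, regarded as a subspace of $\mathcal F(V)$ when $A\subseteq V$.
- $\mathbf 1$: the constant function $1$.
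- $M_f$: the diagonal matrix of multiplication by $f$, and $\mathcal M(A)=\{M_f:f\in\mathcal F(A)\}$.
- $x_A=(x_v)_{v\in A}$ and $x^A=\prod_{v\in A}x_v$.
- $[G,P]=GP-PG$.
- $\operatorname{acl}(E)$: the algebraic closure of $\mathbb Q(E)$ in $\mathbb C$.

**Definition 2.1.** A *noisy BCN* $\Sigma$ has finite sets $V$ of state nodes, $U$ of input nodes and $O\subseteq V$ of measured nodes. Each $v\in V$ has regulators $N(v)\subseteq V$ and $J(v)\subseteq U$, where $v\in N(v)$, and a *table*
$$\theta_v:\{0,1\}^{N(v)}\times\{0,1\}^{J(v)}\to[0,1].$$
Given the past, the nodes are updated simultaneously and independently:
$$\Pr[x_v(t+1)=1]=\theta_v(x(t),u(t)),\qquad y(t)=x_O(t).\tag{2.1}$$
The *wiring* has an edge to $v$ from each regulator of $v$. The *size* $d(\Sigma)$ is the number of table entries, and $\theta$ is the list of these entries. The network is *generic* if the entries are algebraically independent over $\mathbb Q$. If $U=\emptyset$, it is a *noisy BN*.

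For each wiring, almost all tables are generic. A BCN with rules $f_v$ and error probabilities $0<\varepsilon_v<1/2$ gives the tables
$$\theta_v=|f_v-\varepsilon_v|.\tag{2.2}$$
Here $\varepsilon_v$ has one value for each configuration of $v$ and its regulators. The rule $f_v$ itself need not depend on $x_v$, and it is recovered from $\theta_v$ by rounding. A general output function can be adjoined as one more measured node, subject to the same kind of noise.

The transition matrix $P_u$ of (2.1) acts on $\mathcal F(V)$ by
$$P_ux^A=\prod_{v\in A}\theta_v(\cdot,u).$$
This formula makes sense for complex tables. For Boolean tables, $P_u$ is the transpose of the block $Fu$ of the usual structure matrix. Let $H_y$ be multiplication by the indicator of $\{x_O=y\}$.

### 2.2. Problem statement

For a word $w=(y_0,u_0)\cdots(y_{L-1},u_{L-1})$, put
$$A_w=H_{y_0}P_{u_0}\cdots H_{y_{L-1}}P_{u_{L-1}}.$$
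Then $(A_w\mathbf 1)(x)$ is the probability of these outputs under these inputs from the initial state $x$.

**Definition 2.2.** Two noisy BCNs with the same input nodes and measured nodes are *equivalent* if there are initial distributions $\pi,\pi'$ such that
$$\pi A_w\mathbf 1=\pi'A'_w\mathbf 1\quad\text{for all }w.\tag{2.3}$$
They are *isomorphic* if one arises from the other by renaming the hidden nodes and negating some of them. A network is *output-connected* if every state node has a directed path to $O$. It is *input-connected* if every state node can be reached from $U$.

Isomorphic networks are equivalent, and the identification problem is the converse. The numbers in (2.3), with $\pi$ stationary, can be read from one infinite trajectory under random inputs, as in the proof of Corollary 3.9.

We use four standard facts. Derivations of $\mathbb C$ are applied to matrices entry by entry.

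**Lemma 2.3.**

(i) [12, Chapter VIII] A number lies in $\operatorname{acl}(E)$ if and only if it is annihilated by every derivation of $\mathbb C$ that vanishes on $E$.

(ii) [12, Chapter VIII] If $E,E_0,E_1$ are disjoint and their union is algebraically independent, then $\operatorname{acl}(E\cup E_0)\cap\operatorname{acl}(E\cup E_1)=\operatorname{acl}(E)$.

(iii) [14] For networks with at most $\bar n$ state nodes, (2.3) holds as soon as it holds for all words of length $2^{\bar n+1}$.

(iv) [11] Let $\Phi_1,\dots,\Phi_r$ be linearly independent and let all $c_i\ne0$. Then $\sum_i c_i\Phi_i^{\otimes3}$ is, up to order, the only expression of this tensor as a sum of at most $r$ rank-one tensors.

## 3. Identification of noisy BNs and BCNs

### 3.1. Identification of noisy BNs

This subsection makes no assumption on the inputs. Its results cover BNs, and we state them for BCNs for later use. Write $\theta^u$ for the table entries that are used under the input value $u$.

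**Lemma 3.1.** *Let $\Sigma$ be generic and output-connected, and fix $u$.*

*(a) The matrices $P_u$ and $H_y$ generate the full matrix algebra on $\mathcal F(V)$.*

*(b) If a derivation $D$ and a matrix $G$ satisfy $DP_u=[G,P_u]$ and $[G,H_y]=0$ for all $y$, then $D\theta^u=0$ and $G$ is scalar.*

*Proof.* Let $r_v\in\mathcal F(N(v))$ be the probability that $v$ changes its value under $u$. Since $v\in N(v)$, the entries of $r=(r_v)$ arise from $\theta^u$ by replacing some entries $z$ by $1-z$. They are therefore algebraically independent. Write $P_u=P(r)$. Since $DP(r)$ is the derivative of $P$ in the direction $Dr$, part (b) follows from this statement:

(b′) If the derivative $\dot P$ in a direction $\dot r$ equals $[G,P]$, and $G$ commutes with all $H_y$, then $\dot r=0$ and $G$ is scalar.

Both (a) and (b′) say that some minor, polynomial in $r$ over $\mathbb Q$, is nonzero. It is enough to verify them at one point. We have
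$$P(\epsilon r)=I+\epsilon Q(\epsilon,r),\qquad Q:=Q(0,r)=\sum_vM_{r_v}(X_v-I),$$
where $Q(\epsilon,r)$ is polynomial and $X_v$ flips coordinate $v$. For $\epsilon\neq0$, the two properties for $P$ at $\epsilon r$ are equivalent to the same properties for $Q(\epsilon,\cdot)$ at $r$. By continuity it suffices to prove them for $Q$. We take the entries of $r$ to be distinct primes.

Let $Z_v$ be multiplication by $(-1)^{x_v}$. Then $[Q,Z_v]=2M_{r_v}X_vZ_v$, and so
$$[Q,Z_v]^2=-4M_{\rho_v},\qquad \rho_v=r_v\cdot(X_vr_v).\tag{3.1}$$
The function $\rho_v$ depends only on $x_{N(v)\setminus\{v\}}$ and is injective in that argument. Hence $Z_w$ is a polynomial in $M_{\rho_v}$ for each $w\in N(v)\setminus\{v\}$.

For (a), the generated algebra contains $Z_v$ for $v\in O$. By (3.1) and output-connectedness it contains every $Z_v$, and hence every diagonal matrix. The entries of $Q$ along all edges of the cube are nonzero, so the algebra contains all matrix units.

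For (b′), let $\dot Q=[G,Q]$ and suppose that $G$ commutes with $Z_v$, as it does for $v\in O$. Differentiating (3.1) gives $M_{\dot\rho_v}=[G,M_{\rho_v}]$. The left side is diagonal and the right side has zero diagonal, so both vanish. Thus $G$ commutes with $Z_w$ for all $w\in N(v)$. By output-connectedness, $G=M_\gamma$ for some function $\gamma$.

Applying $\dot Q=[G,Q]$ to $\mathbf 1$ gives $Q\gamma=0$. Since $Q$ generates an irreducible Markov chain, $\gamma$ is constant. Then $\dot Q=0$ and $\dot r=0$. ∎

**Lemma 3.2.** *Let $\Sigma$ be generic and output-connected, and let $\Sigma'$ be equivalent to it.*

*(a) We have $\theta\subseteq\operatorname{acl}(\theta')$ and $d(\Sigma')\ge d(\Sigma)$. If the sizes are equal, $\Sigma'$ is generic and output-connected.*

*(b) If $\Sigma'$ is generic and output-connected, there is an invertible linear map $S:\mathcal F(V')\to\mathcal F(V)$ with*
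$$S\mathbf 1=\mathbf 1,\qquad SP'_u=P_uS,\qquad SH'_y=H_yS.$$

*Proof.* Regard both function spaces as modules over the free algebra $\mathcal A$ on the symbols $P_u,H_y$, and write $\mathbf 1'$ for the constant in $\mathcal F(V')$. In both networks the $H_y$ are orthogonal idempotents with sum $I$, and $P_u$ fixes the constants. So (2.3) gives $\pi a\mathbf 1=\pi'a\mathbf 1'$ for all $a\in\mathcal A$.

If $a\mathbf 1'=0$, then $\pi ba\mathbf 1=0$ for all $b\in\mathcal A$, and Lemma 3.1(a) gives $a\mathbf 1=0$. Therefore $S(a\mathbf 1')=a\mathbf 1$ defines a homomorphism from the submodule $\mathcal A\mathbf 1'$ onto the simple module $\mathcal F(V)$. In case (b), $\mathcal F(V')$ is also simple, so $S$ is an isomorphism.

In general, $\mathcal F(V)$ is a composition factor of $\mathcal F(V')$. The latter module is defined over the algebraically closed field $k=\operatorname{acl}(\theta')$. By Burnside's theorem, its composition factors over $k$ remain simple over $\mathbb C$. By the Jordan–Hölder theorem, there is an invertible $E$ such that all $E^{-1}P_uE$ and $E^{-1}H_yE$ have entries in $k$.

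Let $D$ be a derivation vanishing on $k$, and put $G=(DE)E^{-1}$. Then $DP_u=[G,P_u]$ and $0=DH_y=[G,H_y]$. Lemmas 3.1(b) and 2.3(i) give $\theta\subseteq k$. Thus $\theta'$ has transcendence degree at least $d(\Sigma)$. This proves the inequality, and genericity in the case of equality.

Finally, deleting the nodes of $\Sigma'$ that have no path to $O$ preserves equivalence. The inequality applies to the smaller network too, so in the case of equality there are no such nodes. ∎

**Theorem 3.3 (Single sample).** *Let $\Sigma$ be generic and output-connected. Up to isomorphism, only finitely many noisy BCNs of size at most $d(\Sigma)$ are equivalent to $\Sigma$.*

*Proof.* Every such $\Sigma'$ is generic and output-connected. Lemma 3.2(a) with the roles exchanged gives $\theta'\subseteq\operatorname{acl}(\theta)$, which is a countable field. There are finitely many possible wirings. For each of them, the admissible $\theta'$ form a semialgebraic set by Lemma 2.3(iii). A countable semialgebraic set is finite. ∎

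There can be more than one candidate.

**Example 3.4.** Consider noisy BNs with a measured node $o$, a hidden node $h$ and all four edges. Code the values by $\pm1$. Such a network is given by two functions $Po$ and $Ph$ with values in $[-1,1]$, together with $P\mathbf 1=\mathbf 1$ and $P(oh)=Po\cdot Ph$.

For a real function $z$, let $S_z$ map $1,o,h,oh$ to $1,o,z,oz$. Suppose that $S_z$ is invertible and put $P'=S_z^{-1}PS_z$. Then $P'$ describes a network if $|P'o|,|P'h|<1$ and
$$\Psi(P,z):=P'(oh)-P'o\cdot P'h=0.$$
This network is equivalent to the first. Indeed, $S_z$ commutes with $M_o$, and if $\pi$ is stationary for $P$, then $\pi S_z$ is the unique stationary distribution of $P'$. Direct substitution verifies the solution
$$Po=\tfrac13o+\tfrac16h,\quad Ph=\tfrac14h,\quad z=\tfrac16o+\tfrac13h,\quad P'o=\tfrac14o+\tfrac12h,\quad P'h=\tfrac13h.$$

At this point the derivative of $\Psi$ with respect to $z$, in the direction $S_z\zeta$, is $P'(o\zeta)-P'o\cdot P'\zeta+\frac13h\zeta$. For $\zeta=1,h,o,oh$ it equals
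$$\tfrac13h,\qquad\tfrac13,\qquad\tfrac{11}{16}+\tfrac1{12}oh,\qquad\tfrac{11}{48}h+\tfrac14o.$$
These functions are linearly independent. By the implicit function theorem, every network near $P$ is equivalent to one near $P'$. If the first is generic, so is the second, by Lemma 3.2. They are not isomorphic, since the rounded rule for $o$ copies $o$ in the first and copies $h$ in the second.

Dividing samples, as proposed in [17], removes this ambiguity. Suppose that samples are drawn from a distribution with full support. Each is divided into three portions, which start in the same state and then evolve independently under freely chosen inputs.

**Theorem 3.5 (Multiple samples).** *Let $\Sigma$ be generic. The joint laws of the three records determine its tables, up to renaming and negating hidden nodes, among all noisy BCNs with at most $|V|$ state nodes if and only if $\Sigma$ is output-connected.*

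*Proof.* The table of a node with no path to $O$ does not affect the records, which proves necessity.

Conversely, put $\Phi_x=((A_w\mathbf 1)(x))_w$. By Lemma 3.1(a), the functions $A_w\mathbf 1$ span $\mathcal F(V)$, so the vectors $\Phi_x$ are linearly independent. The data form the tensor $\sum_x\pi(x)\Phi_x^{\otimes3}$.

Let $\Sigma'$ give the same data. Every $\Phi_x$ and $\Phi'_{x'}$ has entry $1$ at the empty word. By Lemma 2.3(iv), there is a bijection $\kappa$ from the states of $\Sigma'$ to those of $\Sigma$ with $\Phi'_{x'}=\Phi_{\kappa x'}$. Since the $A_w\mathbf 1$ span, $\kappa$ preserves outputs and transition probabilities.

Fix $x$ and $u$. The function $z\mapsto\log P_u(x,z)$ is affine, with coefficients
$$\lambda_v=\log\frac{\theta_v(x,u)}{1-\theta_v(x,u)}.$$
By genericity, the $\lambda_v$ are linearly independent over $\mathbb Q$. The corresponding row of $P'_u$ is also a positive product distribution, so $\sum_v\lambda_v(\kappa z')_v$ is affine in $z'$.

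The mixed second differences of the functions $(\kappa z')_v$ are integers, so they all vanish. Each $(\kappa z')_v$ is thus a nonconstant affine function with values in $\{0,1\}$. It must be a coordinate or the negation of one. ∎

### 3.2. Identification of noisy BCNs

We now return to one undivided sample and use the inputs.

**Theorem 3.6 (Single sample).** *Let $\Sigma$ be a generic noisy BCN that is input-connected and output-connected. Let $\Sigma'$ be an equivalent noisy BCN, with any number of nodes and any wiring. Suppose that either*

*(1) $d(\Sigma')\le d(\Sigma)$, or*

*(2) $\Sigma'$ is generic and output-connected.*

*Then $\Sigma'$ is isomorphic to $\Sigma$.*

The proof studies all the ways of replacing the tables of the stimulated nodes. Put
$$C=\{v:J(v)\ne\emptyset\},\qquad R=V\setminus C.$$
The restriction $T:\mathcal F(R)\to\mathcal F(V)$ of $P_u$ does not depend on $u$. For $a\in\{0,1\}^C$, let $T_a:\mathcal F(R)\to\mathcal F(R)$ be $T$ followed by setting $x_C=a$.

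For a family $g=(g_c)_{c\in C}$ with $g_c\in\mathcal F(N(c))$, define
$$P(g)(x^A\psi)=\Big(\prod_{c\in A}g_c\Big)\cdot T\psi,\qquad A\subseteq C,\ \psi\in\mathcal F(R).\tag{3.2}$$
Let $\mathcal W$ be the set of all these matrices. It contains every $P_u$. If $g$ is a constant vector $s\in\mathbb C^C$, then $P(s)=Te_s$, where $e_s(x^A\psi)=s^A\psi$.

**Lemma 3.7.** *If $\Sigma$ is generic, every $T_a$ is invertible. The least rank in $\mathcal W$ is $2^{|R|}$, and it is attained at every constant $g$. If $\Sigma$ is also input-connected, it is attained only there.*

*Proof.* The tables under which every node of $R$ keeps its value give $T_a=I$. Hence $T_a$ is invertible for generic tables, and $T$ is injective. Every $P(g)$ extends $T$, and $P(s)=Te_s$. This proves the first two assertions.

Suppose that $P(g)$ has rank $2^{|R|}$, and let $\gamma$ be one of the $g_c$. By (3.2), multiplication by $\gamma$ preserves the image of $T$. Thus $M_\gamma T=TK$ for some matrix $K$. Setting $x_C=a$ and $x_C=0$ and eliminating $K$, we obtain
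$$\big(\gamma(a,x)-\gamma(0,z)\big)\,(T_aT_0^{-1})(x,z)=0\qquad(x,z\in\{0,1\}^R).\tag{3.3}$$
An entry of $T_aT_0^{-1}$ is a rational function of the tables over $\mathbb Q$. It is nonzero at generic tables if it is defined and nonzero at some tables. The tables with $T_a=I$ show that $\gamma(a,x)=\gamma(0,x)$.

Next let $c\to v_1\to\dots\to v_j$ be a simple path with $c\in C$ and all $v_i\in R$. The wiring allows the deterministic updates
$$x_{v_1}^+=x_{v_1}\oplus a_c,\qquad x_{v_i}^+=x_{v_i}\oplus x_{v_{i-1}}\quad(2\le i\le j),$$
with all other nodes of $R$ keeping their values. These define bijections $F_a$ of $\{0,1\}^R$, and $(T_aT_0^{-1})(x,z)=1$ when $F_a(x)=F_0(z)$. For $a_c=1$, this holds when $z$ is $x$ with $v_1,\dots,v_j$ flipped.

By (3.3), $\gamma$ is invariant under that flip. Comparing $j$ with $j-1$ shows that $\gamma$ does not depend on $x_{v_j}$. By input-connectedness every node of $R$ ends such a path, so $\gamma$ is constant. ∎

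The next statement does not require the two sets of measured nodes to coincide, which makes it suitable for induction.

**Proposition 3.8.** *Let $\Sigma,\Sigma'$ be generic and output-connected, with the same input nodes, and let $\Sigma$ be input-connected. Let $S:\mathcal F(V')\to\mathcal F(V)$ be linear and invertible, with*
$$S\mathbf 1=\mathbf 1,\qquad SP'_u=P_uS\ \text{ for all }u,\qquad S\mathcal M(O')S^{-1}=\mathcal M(O).\tag{3.4}$$
*Then $S$ is a substitution that renames the variables and negates some of them.*

*Proof.* Clearly $|V|=|V'|$. We use induction on this number, the case $0$ being trivial. If $V\ne\emptyset$, then $C\neq\emptyset$. Primes mark the objects belonging to $\Sigma'$.

*Step 1: $S\mathcal W'S^{-1}=\mathcal W$.* Fix $u$, let $D$ be a derivation vanishing on $\theta^u$, and put $G=-S^{-1}DS$. Then $DP'_u=[G,P'_u]$. Conjugation by $S$ matches the primitive idempotents $H'_{y'}$ of $\mathcal M(O')$ with those of $\mathcal M(O)$. All of these have rational entries, so $[G,H'_{y'}]=0$.

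By Lemma 3.1(b), $D\theta'^u=0$ and $G$ is scalar. Since $S\mathbf 1=\mathbf 1$, we have $G\mathbf 1=0$, and hence $DS=0$. Thus $\theta'^u$ and the entries of $S$ lie in $\operatorname{acl}(\theta^u)$. Exchanging the networks gives $\operatorname{acl}(\theta^u)=\operatorname{acl}(\theta'^u)$.

Apply this to the all-zero input and the all-one input. The only entries used under both are those of the tables of $R$, which we denote by $\theta_R$. The same holds in $\Sigma'$. By Lemma 2.3(ii), the entries of $S$ lie in
$$k:=\operatorname{acl}(\theta_R)=\operatorname{acl}(\theta'_{R'}).$$

For any $g$, put $g'_c=S^{-1}P(g)Sx_c$ for $c\in C'$. The conditions
$$g'_c\in\mathcal F(N'(c)),\qquad S^{-1}P(g)S=P'(g')$$
are polynomial equations in the entries of $g$, with coefficients in $k$. They hold at $g_c=\theta_c(\cdot,0)$, whose entries are algebraically independent over $k$. So they hold for all $g$, and $S^{-1}\mathcal WS\subseteq\mathcal W'$. This step has not used input-connectedness, so the reverse inclusion follows by symmetry.

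*Step 2: $S$ is a tensor product.* Comparing least ranks gives $|R|=|R'|$, and hence $|C|=|C'|$. By Lemma 3.7, for each $s'\in\mathbb C^{C'}$ there is $s=\sigma(s')\in\mathbb C^C$ with
$$ST'e'_{s'}=Te_sS.$$
Thus the injective maps $ST'$ and $T$ have the same image, and $ST'=TB$ for a unique invertible $B:\mathcal F(R')\to\mathcal F(R)$. It satisfies $B\mathbf 1=\mathbf 1$. Cancelling $T$ gives $Be'_{s'}=e_sS$, that is,
$$e'_{s'}S^{-1}(x^A\psi)=\Big(\prod_{c\in A}\sigma_c(s')\Big)B^{-1}\psi.\tag{3.5}$$

The left side is a polynomial in $s'$ of degree at most one in each variable, and it determines $S^{-1}(x^A\psi)$. Taking $\psi=\mathbf 1$ shows that every $\sigma_c$, and also $\prod_{c\in C}\sigma_c$, is such a polynomial. No $\sigma_c$ is constant, because $S^{-1}$ is injective and fixes $\mathbf 1$.

The $\sigma_c$ therefore involve disjoint nonempty sets of variables. Since $|C|=|C'|$, each is an affine function of a single variable. Rename the nodes of $C'$ accordingly, so that $C'=C$. Inverting (3.5) gives
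$$S(x^A\psi')=\Big(\prod_{c\in A}\xi_c\Big)B\psi',\qquad \xi_c=\alpha_c+\beta_cx_c,\quad\beta_c\ne0.\tag{3.6}$$

*Step 3: $\xi_c$ equals $x_c$ or $1-x_c$.* Take any $g'$, and let $SP'(g')=P(g)S$ as in Step 1. Applying both sides to $x^A\psi'$ and using (3.2) and (3.6), we get
$$S\Big(\prod_{c\in A}g'_c\cdot T'\psi'\Big)=\prod_{c\in A}(\alpha_c+\beta_cg_c)\cdot TB\psi'.$$
The case $A=\{c\}$, $\psi'=\mathbf 1$ gives $Sg'_c=\alpha_c+\beta_cg_c$. Hence, for all $g'$,
$$Sg'_c\in\mathcal F(N(c)),\qquad S\Big(\prod_{c\in A}g'_c\cdot T'\psi'\Big)=\prod_{c\in A}(Sg'_c)\cdot S(T'\psi').\tag{3.7}$$

Fix $c\in C$. We claim that some function $\varphi$ that depends on $x_c$ satisfies $S(x_c\varphi)=\xi_c\,S\varphi$. Since $\Sigma'$ is output-connected, one of three cases occurs.

- If $c\in O'$, then $SM_{x_c}S^{-1}$ is multiplication by some function. Applying it to $\mathbf 1$ shows that this function is $\xi_c$. Take $\varphi=x_c$.
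- If $c\in N'(w)$ for some $w\in C\setminus\{c\}$, use (3.7) with $A=\{c,w\}$, $g'_c=g'_w=x_c$ and $\psi'=\mathbf 1$. Again take $\varphi=x_c$.
- If $c\in N'(w)$ for some $w\in R'$, use (3.7) with $A=\{c\}$, $g'_c=x_c$ and $\psi'=x_w$. Take $\varphi=T'x_w=\theta'_w$, which depends on $x_c$ by genericity.

Write $\varphi=\varphi_0+x_c\varphi_1$, where $\varphi_0,\varphi_1$ are free of $x_c$ and $\varphi_1\ne0$. By (3.6),
$$0=S(x_c\varphi)-\xi_c\,S\varphi=(\xi_c-\xi_c^2)\,S\varphi_1.$$
The first factor depends only on $x_c$. The second is nonzero and free of $x_c$. So $\xi_c^2=\xi_c$, as required. After negating nodes of $\Sigma'$, which preserves the hypotheses, we may assume $S=I\otimes B$.

*Step 4: the nodes of $C$ become inputs.* Let $\Sigma_1$ have state nodes $R$, input nodes $C$, the tables of $\Sigma$ at $R$, and measured nodes
$$O_1=R\cap\Big(O\cup\bigcup_{c\in C}N(c)\Big).$$
Define $\Sigma'_1$ in the same way. Both are generic. Both are output-connected, because a path from $R$ to $O$ either stays in $R$ or leaves it at a node of $O_1$, and likewise in $\Sigma'$. The network $\Sigma_1$ is input-connected, because a path from $U$ to a node of $R$ has a last node in $C$.

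The transition matrices of these networks are $T_a$ and $T'_a$. The identity $ST'=TB$ gives $BT'_a=T_aB$. It remains to verify the last condition in (3.4). Let $w\in O'_1$. We show that
$$BM_{x_w}B^{-1}=M_{Bx_w},\qquad Bx_w\in\mathcal F(O_1).\tag{3.8}$$

If $w\in O'$, this follows from (3.4), since $Bx_w=Sx_w$ lies in $\mathcal F(O)\cap\mathcal F(R)$. Otherwise $w\in N'(c)$ for some $c\in C$. Use (3.7) with $A=\{c\}$ and $g'_c=x_w$, and set $x_C=0$. This gives $Bx_w\in\mathcal F(N(c)\cap R)$ and
$$B(x_w\cdot T'_0\psi')=Bx_w\cdot B(T'_0\psi').$$
Since $T'_0$ is onto, (3.8) follows.

Thus $B\mathcal M(O'_1)B^{-1}\subseteq\mathcal M(O_1)$. The derivation of (3.7) and (3.8) used only (3.4), Step 1, the tensor form of $S$, the identity $ST'=TB$ and the invertibility of $T'_0$. It therefore applies equally to $S^{-1}=I\otimes B^{-1}$ and gives the reverse inclusion.

By induction, $B$ renames and negates variables. Hence so does $S$. ∎

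*Proof of Theorem 3.6.* By Lemma 3.2(a), condition (1) implies condition (2). Lemma 3.2(b) then provides a map $S$ satisfying (3.4). By Proposition 3.8, $S$ renames and negates variables. It fixes the measured variables because $SH'_y=H_yS$.

The relation $SP'_u=P_uS$ says that the tables correspond under this substitution. A generic table depends on all its arguments, so the wirings correspond as well. ∎

Theorem 3.6 leads to the following procedure.

**Algorithm 1. Identify a noisy BCN from one trajectory.**

**Input:** a bound $\bar n$ on the number of state nodes, and a trajectory of length $\ell$ under independent uniform inputs.

**Output:** a wiring, tables and Boolean rules.

- **Step 1.** Put $L=2^{\bar n+1}$. For each word $w$ of length $L$, let $\hat q(w)$ be $2^{|U|L}$ times its frequency in the trajectory.
- **Step 2.** Consider the noisy BCNs with at most $\bar n$ state nodes for which some initial distribution $\pi'$ gives $\max_w|\pi'A'_w\mathbf 1-\hat q(w)|\le\ell^{-1/3}$. Choose one of least size, or report failure if there is none.
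- **Step 3.** Round its tables to obtain the Boolean rules.

**Corollary 3.9.** *Take any BCN with at most $\bar n$ state nodes, each lying on a path from an input to a measured node. For almost all error probabilities in (2.2), the following holds almost surely. Up to renaming and negating hidden nodes, the tables returned by Algorithm 1 converge to the true tables, and the returned wiring and Boolean rules are exact for all sufficiently large $\ell$.*

*Proof.* For almost all error probabilities, (2.2) defines a generic network $\Sigma$. All its transition probabilities are positive. Let $\pi$ be the stationary distribution of $2^{-|U|}\sum_uP_u$.

The windows of $L$ consecutive state-input pairs form a finite irreducible Markov chain. By the law of the iterated logarithm, $\hat q(w)-\pi A_w\mathbf 1=o(\ell^{-1/3})$ almost surely. So $\Sigma$ is eventually admissible in Step 2, and the chosen network has size at most $d(\Sigma)$.

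There are finitely many wirings, each with a compact set of tables and initial distributions. Every subsequence of the chosen networks therefore has a further subsequence with constant wiring along which the tables and $\pi'$ converge. The limit is equivalent to $\Sigma$ by Lemma 2.3(iii), and isomorphic to it by Theorem 3.6(1). This proves convergence and eventual exactness of the wiring. No true entry equals $1/2$, so rounding is eventually exact. ∎

**Example 3.10.** Consider the reduced lac operon model used in [17]:
$$x_1^+=\neg u_1\wedge(x_2\vee x_3),\quad x_2^+=\neg u_1\wedge u_2\wedge x_1,\quad x_3^+=\neg u_1\wedge\big(u_2\vee(u_3\wedge x_1)\big).$$
It is identified there with three outputs. Suppose that only the mRNA level $x_1$ is measured. The states $(x_1,1,0)$ and $(x_1,0,1)$ have the same output and the same successors, so the system is not O1-observable.

Nor do noiseless data determine the wiring. Replace the second rule by $x_2^+=\neg u_1\wedge u_3\wedge x_1$. In both networks $x_2^+\vee x_3^+=x_3^+$, so they give identical records for every initial state and input sequence.

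However, every node lies on a path from an input to $x_1$. Under almost every choice of error probabilities, Corollary 3.9 recovers all three rules from the inputs and $x_1$ alone.

**Remark 3.11.** None of the structural assumptions can simply be omitted. Output-connectedness is necessary for every wiring. Example 3.4 shows that Theorem 3.6 can fail without input-connectedness. If the requirement $v\in N(v)$ is dropped, the loop-free chain $u\to h\to o$ is described by two stochastic $2\times2$ matrices, and its stationary law depends only on their product.

**Remark 3.12.** The path conditions are easy to arrange. Measure one node in each terminal strongly connected component of the graph on $V$, and feed one common input bit to one node in each initial component. This number of measured nodes is the least possible.

Table 1 compares the results. The classes of competing networks are those stated in the theorems.

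**Table 1.** Comparison of identification results.

| Approach | System | Data | Conditions | Remaining ambiguity |
|---|---|---|---|---|
| [7] | BCN | one trajectory | controllable, O3-observable | permutation of states |
| [17] | BCN | all initial states, many portions | O1-observable | permutation of states |
| Theorem 3.3 | generic noisy BN or BCN | one trajectory | output-connected | finitely many networks |
| Theorem 3.5 | generic noisy BN or BCN | three portions per sample | output-connected | renaming and negating hidden nodes |
| Theorem 3.6 | generic noisy BCN | one trajectory | input- and output-connected | renaming and negating hidden nodes |

## 4. Conclusions

Under generic noise that may depend on each node's own value, two path conditions on the wiring take the place of controllability and observability. One trajectory then identifies the individual nodes and their rules, among networks of no greater size and among generic output-connected networks. This answers the question of [17] about unobservable systems for this class of randomly switched BCNs.

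Three questions remain open. The first is how long the trajectory must be, since our argument is qualitative and Algorithm 1 is not efficient. The second is whether Theorem 3.6 extends to nongeneric competitors with the same number of nodes and a denser wiring. The third is to characterize the wirings for which one trajectory suffices without any input.
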